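\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bA}{\overline{\mathcal A}}
\newcommand{\bQ}{\overline{\mathcal Q}}
\newcommand{\bB}{\overline B}
\newcommand{\bV}{\overline V}
\newcommand{\dd}{\,\mathrm d}

\title{Cheaper Drug, Fewer Patients?\\ Sharp Limits of Price Regulation in Producer--Insurer Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the producer--insurer game of Coculescu, Janisch and Leh\'ericy, a monopolist prices a drug and a profit-maximising insurer then sells full coverage at a single premium. We determine exactly how much access to treatment can be lost when the drug price is regulated and the premium is not. Let $r$ be the incidence of the disease, and let the regulator mandate or cap the price at a fraction $\lambda<1$ of its equilibrium level. Over all populations with a density and a finite mean reservation price, access is guaranteed not to fall if and only if $\lambda\le r$. For $\lambda>r$, the worst-case share of access that survives a mandated price is $2/\bigl(1+\sqrt{\lambda(1-r)/(r(1-\lambda))}\bigr)$. For a cap, the worst case is the value of an explicit two-parameter problem. It equals the same expression when $\lambda\le1/2$, and is asymptotic to $\sqrt r/\lambda$ as $r\to0$ when $\lambda\ge1/2$. Access can shrink to a share of order $\sqrt r$ even when illness beliefs and reservation prices are independent. It cannot shrink at all if, in addition, the logarithm of the belief has a log-concave density.
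\end{abstract}

\section{Introduction}

A monopolist with no production costs sells at least as much under a price ceiling as without one. This makes ceilings an attractive way to widen access to patented medicines. Expensive treatments, however, are mostly bought through insurance, and the insurer will react to the regulated price.

We study this reaction in the model of Coculescu, Janisch and Leh\'ericy \cite{CJL}. A producer sets the drug price, an insurer sets a premium, and heterogeneous agents insure, pay out of pocket if diagnosed, or go untreated. Those authors show that the presence of the insurer can reduce access. They name price caps among the possible remedies and offer their model as a benchmark for evaluating caps and negotiated prices, but they do not solve the regulated game. We ask for the strongest guarantee that the model can give for these two instruments, and we find it for every incidence rate and every size of price cut.

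\subsection{How a lower price can exclude patients}

The drug price plays two roles for the insurer. It is the cost of a claim, and it is also the price of a competing option, namely paying out of pocket. When the price falls, some customers leave the insurance pool and plan to pay for themselves. If these customers were the reason for a low premium, the premium rises. Agents who can afford neither the new premium nor the drug then lose access.

For an illustration, take incidence $1/10$ and suppose that indifferent agents buy. A quarter of the agents are sure that they will fall ill and value the drug at $1/2$. Half are equally sure but can pay only $1/5$. The last quarter value the drug at $1$ and put their risk at $1/5$. At drug price $1$, the premium $1/5$ is optimal and insures everybody. At drug price $1/2$, the last group no longer buys at that premium. The premiums $1/5$ and $1/2$ are now both optimal, and the second leaves half of the population untreated. We show that this outcome can be made robust and can arise in equilibrium, and that no population does worse for these parameters.

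\subsection{Related literature}

The closest work is \cite{CJL}, from which we take the game and the existence of unregulated equilibria. Besanko, Dranove and Garthwaite \cite{BDG} and Kamphorst and Karamychev \cite{KK} explain how insurance raises monopoly prices when patients have limited means. The two roles of the treatment price are pointed out by Di Giovan Paolo and Higueras \cite{DH}, who study contract design by an insurer facing competitive hospitals.

That a lower cost can raise a monopolist's prices is Edgeworth's paradox; see Hotelling \cite{Hot}, Salinger \cite{Sal} for vertical markets, and Armstrong and Vickers \cite{AV}. There the firm serves several markets. Here it sells one product, whose input is also a substitute. Price controls can also do harm through rationing and misallocation \cite{BK,ATW}, but nobody is rationed in our setting.

Worst-case bounds over demand distributions are known for supply chains \cite{PR} and for the choice between preventives and treatments \cite{KS}. From Kremer and Snyder \cite{KS} and Bergemann, Brooks and Morris \cite{BBM} we borrow the idea that extremal populations leave a seller indifferent between several prices. Adding incentive inequalities along a chain is standard in mechanism design \cite{Roc}, as is the use of total positivity in comparative statics \cite{Ath,Kar}. To our knowledge, the loss of access caused by price regulation in the producer--insurer game has been neither exhibited nor bounded before.

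\subsection{Contribution of this paper}

We keep the assumptions of \cite{CJL}: zero production costs, one insurer, and full coverage at one premium. Populations have a density and a finite mean reservation price, and the premium stays unregulated. Write $r$ for the incidence and $\lambda\in(0,1)$ for the ratio of the regulated level to the unregulated price.
\begin{itemize}
\item[-] \textit{Mandated prices.} We find the worst-case ratio of regulated to unregulated access in closed form (Theorem~\ref{thm:mandate}). It equals $1$ exactly when $\lambda\le r$, and it tends to $0$ as $\lambda\to1$.
\item[-] \textit{Price caps.} A capped producer may lower its price further to win back a low premium, so a bad population must deter a continuum of deviations. We solve this problem exactly (Theorem~\ref{thm:cap}) and determine when a cap has a strictly better guarantee than a mandate (Proposition~\ref{prop:eval}).
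\item[-] \textit{Informed regulators.} For every $\varepsilon>0$, there is a single population in which all caps with $r+\varepsilon\le\lambda\le1-\varepsilon$ reduce access (Theorem~\ref{thm:uniform}).
\item[-] \textit{Role of beliefs.} Independence of beliefs and reservation prices does not prevent large losses. Independence and a log-concave density of log-beliefs together prevent all losses (Theorem~\ref{thm:indep}). Every population in the numerical section of \cite{CJL} has both properties, so the effect cannot be seen in those families.
\end{itemize}
Each negative result holds in every equilibrium, on an open set of populations that includes smooth, strictly positive densities.

\section{The model}

\subsection{The population of agents}

Fix the incidence $r\in(0,1)$. An agent is a pair $(p,\psi)\in[0,1]\times\R_+$, where $p$ is a subjective probability of diagnosis and $\psi$ is a reservation price for the treatment. A population is a probability measure $\mu$ on this space. At drug price $\theta$ and premium $\pi$, the agents who insure, and the agents who have access to treatment by either route, form the sets
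\[
A(\theta,\pi)=\{p(\theta\wedge\psi)>\pi\},\qquad Q(\theta,\pi)=\{\psi>\theta\}\cup\{p\psi>\pi\}.
\]
Their masses are $\cA(\theta,\pi)\le\cQ(\theta,\pi)$. We call $\cQ$ the \emph{access}; it is $\mathcal A+\mathcal T$ in the notation of \cite{CJL}.

\begin{definition}[Admissible populations]
A population is \emph{admissible} if it has a Lebesgue density and $\int\psi\dd\mu<\infty$.
\end{definition}

Populations with finite mean carry the Wasserstein-$1$ topology: $\mu_n\to\mu$ means weak convergence together with uniform integrability of $\psi$. Populations with a smooth, strictly positive density are dense. Hence every non-empty open set of admissible populations contains some of them.

\subsection{The game with a regulated drug price}

The producer earns $r\theta\,\cQ(\theta,\pi)$ and the insurer earns $(\pi-r\theta)\cA(\theta,\pi)$. As in \cite{CJL}, we may restrict premiums to $[r\theta,\theta]$. Indeed, an optimal premium outside this interval attracts nobody, and so has the same effect as $\pi=\theta$. Both payoffs are continuous for admissible $\mu$. Put
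\[
V(\theta)=\max_{\pi\in[r\theta,\theta]}(\pi-r\theta)\cA(\theta,\pi),
\]
and let $B(\theta)$ be the set of maximisers.

\begin{definition}[Equilibrium under a cap]
Let $c\in(0,\infty]$. An \emph{equilibrium under the cap $c$} consists of a selection $\pi(\theta)\in B(\theta)$ and a price that maximises $\theta\,\cQ(\theta,\pi(\theta))$ over $0\le\theta\le c$. It is \emph{unregulated} if $c=\infty$.
\end{definition}

These are the subgame-perfect equilibria. For admissible $\mu$, unregulated ones exist by \cite[Theorem~1 and Lemma~1]{CJL}. For finite $c$, one is obtained by maximising the producer's profit over the compact graph of $B$ above $[0,c]$. Equilibrium prices and access are positive, because a small positive price earns a positive profit.

We compare a cap with a \emph{mandated price}, under which the regulator fixes $\theta$ and the insurer chooses a premium in $B(\theta)$.

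\begin{notation}\label{not}
We write $\theta^*$ and $\cQ^*$ for the price and access in an unregulated equilibrium. We write $\cQ^{\rm man}_\lambda$ for the access at the mandated price $\lambda\theta^*$, and $\cQ^{\rm cap}_\lambda$ for the access in an equilibrium under the cap $\lambda\theta^*$. Statements about these quantities are asserted for \emph{all} choices of equilibria and best responses. For $r<\lambda<1$ we set
\[
\alpha=\sqrt{\lambda(1-r)},\qquad\beta=\sqrt{r(1-\lambda)},\qquad\text{so that }\alpha^2-\beta^2=\lambda-r>0.
\]
\end{notation}

\section{Access under regulation: bounds, sharpness, and examples}

\subsection{Worst-case access}

Define $\Phi(r,\lambda)=1$ for $0<\lambda\le r$, and
\[
\Phi(r,\lambda)=\frac{2\beta}{\alpha+\beta}\qquad\text{for }r<\lambda<1.
\]

\begin{theorem}[Mandated prices]\label{thm:mandate}
Let $\lambda\in(0,1)$.
\begin{enumerate}
\item For every admissible population, $\theta>0$, $\pi\in B(\theta)$ and $\pi'\in B(\lambda\theta)$, we have $\cQ(\lambda\theta,\pi')\ge\Phi(r,\lambda)\,\cQ(\theta,\pi)$. In particular, $\cQ^{\rm man}_\lambda\ge\Phi(r,\lambda)\,\cQ^*$.
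\item If $\lambda>r$ and $\varepsilon>0$, then $\cQ^*>1-\varepsilon$ and $\cQ^{\rm man}_\lambda<\Phi(r,\lambda)+\varepsilon$ on a non-empty open set of admissible populations.
\end{enumerate}
\end{theorem}

The answer for caps involves two parameters. The first, $x$, will be the unregulated premium as a fraction of the unregulated price. The second, $R$, will be the fraction of its profit that the producer keeps under the cap.

\begin{definition}[Feasible pairs]
Let $r<\lambda<1$. A pair $(x,R)$ is \emph{feasible for $\lambda$} if $r<x<R<\lambda$ and, for all $R\le s\le t\le\lambda$,
\begin{equation}\label{eq:F}
F(s,t):=\frac{(1-r)(s-R)}{s-x}+\int_s^t\frac{r(u-R)}{u(x-ru)}\dd u+\frac{r(t-R)(1-t)}{t(x-r)}\le1.
\end{equation}
Set
\[
\Psi(r,\lambda)=\frac1\lambda\inf\{R:(x,R)\text{ is feasible for }\lambda\},
\]
and set $\Psi(r,\lambda)=1$ for $0<\lambda\le r$.
\end{definition}

For fixed $x$, the function $F$ tends to $0$ uniformly as $R\uparrow\lambda$. Feasible pairs therefore exist, and $\Psi(r,\lambda)<1$ whenever $\lambda>r$.

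\begin{theorem}[Price caps]\label{thm:cap}
Let $\lambda\in(0,1)$.
\begin{enumerate}
\item Every admissible population satisfies $\cQ^{\rm cap}_\lambda\ge\Psi(r,\lambda)\,\cQ^*$.
\item If $\lambda>r$ and $\varepsilon>0$, then $\cQ^*>1-\varepsilon$ and $\cQ^{\rm cap}_\lambda<\Psi(r,\lambda)+\varepsilon$ on a non-empty open set of admissible populations.
\end{enumerate}
\end{theorem}

We prove the first parts now, and the second parts in Section~\ref{sec:sharp}. Changing the monetary unit, we may take the price before regulation to be $1$.

\begin{lemma}[What a loss of access reveals]\label{lem:reveal}
Let $\mu$ be admissible, $0<s<1$, $x\in B(1)$ and $y\in B(s)$. Suppose that $\cQ(s,y)<\cQ(1,x)$. Then $r<x<y<s$ and $\cA(s,y)>0$. The function
\[
W(u)=\frac{V(u)}{(x-ru)\,\cA(1,x)},\qquad0<u\le1,
\]
satisfies $W(1)=1$. Moreover, for every $\ell\le1-\cQ(s,y)/\cQ(1,x)$,
\begin{equation}\label{eq:reveal}
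W(s)\ge\ell\,\frac{(1-r)s}{s-x},\qquad W(u)-W(s)\ge\ell\,\frac{r(u-s)}{x-ru}\quad(s\le u\le1).
\end{equation}
\end{lemma}

\begin{proof}
The agents who lose access form the set
\[
L=Q(1,x)\setminus Q(s,y)=\{\psi\le s,\ x<p\psi\le y\}.
\]
Its mass $m$ is positive, so $y>x$. Also $m\ge\cQ(1,x)-\cQ(s,y)\ge\ell\,\cA(1,x)$. Put $h=\cA(s,y)$. The sets $L$ and $A(s,y)$ are disjoint subsets of $A(s,x)$, and $x\ge r>rs$. Optimality of $y$ gives $(y-rs)h\ge(x-rs)(h+m)$, that is,
\begin{equation}\label{eq:hm}
h(y-x)\ge m(x-rs)>0.
\end{equation}
Thus $h>0$, which forces $y<s$. For $s\le u\le1$ we have $A(s,y)\subset A(u,y)$, and so $V(u)\ge(y-ru)h$, with equality at $u=s$. In particular $(x-r)\cA(1,x)=V(1)>0$. Hence $x>r$, the function $W$ is well defined, and $W(1)=1$. Furthermore,
\begin{equation}\label{eq:line}
\frac{V(u)}{x-ru}\ge h+\frac{h(y-x)}{x-ru},\qquad\text{with equality at }u=s.
\end{equation}
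By \eqref{eq:hm} and $y<s$, the value at $u=s$ is at least
\[
m\,\frac{x-rs}{s-x}+m=m\,\frac{(1-r)s}{s-x}.
\]
By \eqref{eq:hm} and \eqref{eq:line}, the increase of $V(u)/(x-ru)$ from $s$ to $u$ is at least
\[
m(x-rs)\Bigl(\frac1{x-ru}-\frac1{x-rs}\Bigr)=m\,\frac{r(u-s)}{x-ru}.
\]
Dividing by $\cA(1,x)$ gives \eqref{eq:reveal}.
\end{proof}

For $r<x<\lambda$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\frac{\alpha^2}{\lambda-x}+\frac{\beta^2}{x-r}\ge\frac{(\alpha+\beta)^2}{\lambda-r}=\frac{\alpha+\beta}{\alpha-\beta}=\frac1{1-\Phi(r,\lambda)}.
\end{equation}
Equality holds only at
\begin{equation}\label{eq:x0}
x_0=r\lambda+\alpha\beta,\qquad\text{where}\quad\lambda-x_0=\alpha(\alpha-\beta),\quad x_0-r=\beta(\alpha-\beta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mandate}, part 1]
Let $\theta=1$ and $x=\pi$, and suppose that access falls by a fraction $\ell>0$. Lemma~\ref{lem:reveal} with $s=\lambda$ gives $r<x<\lambda$, which settles the case $\lambda\le r$. Adding the two inequalities in \eqref{eq:reveal} with $u=1$, we get
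\[
1\ge\ell\Bigl(\frac{\alpha^2}{\lambda-x}+\frac{\beta^2}{x-r}\Bigr).
\]
By \eqref{eq:CS}, $\ell\le1-\Phi(r,\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}, part 1]
Let $\theta^*=1$, and let $x$ be the unregulated premium. Take an equilibrium under the cap $\lambda$, with price $\theta_c$ and selection $\pi(\cdot)$. Put $R_0=\theta_c\cQ^{\rm cap}_\lambda/\cQ^*$. Then $\cQ^{\rm cap}_\lambda/\cQ^*\ge R_0/\lambda$, so we may assume that $R_0<\lambda$.

Fix $R\in(R_0,\lambda)$. The producer's optimality gives $\cQ(s,\pi(s))<R\cQ^*/s$ for all $s\in[R,\lambda]$. Lemma~\ref{lem:reveal} thus applies at each such $s$, with $\ell=1-R/s$ and always with the same function $W$. At $s=R$ it gives $r<x<R$; in particular $\lambda>r$.

Let $R\le s\le t\le\lambda$. By \eqref{eq:reveal}, $W(s)$ is at least the first term of \eqref{eq:F}, and $1-W(t)$ is at least the third. For a partition $s=u_0\le\dots\le u_n=t$, we also have
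\[
W(t)-W(s)\ge\sum_{j=0}^{n-1}\Bigl(1-\frac R{u_j}\Bigr)\frac{r(u_{j+1}-u_j)}{x-ru_{j+1}}.
\]
As the mesh tends to zero, the sum tends to the second term of \eqref{eq:F}. Adding the three estimates gives $F(s,t)\le1$. So $(x,R)$ is feasible and $R\ge\lambda\Psi(r,\lambda)$. Now let $R\downarrow R_0$.
\end{proof}

\subsection{When is a cap safer than a mandate?}

\begin{proposition}[Value of $\Psi$]\label{prop:eval}
Let $r<\lambda<1$.
\begin{enumerate}
\item We have $\Psi(r,\lambda)\ge\Phi(r,\lambda)$, with equality if and only if
\begin{equation}\label{eq:star}
(1-r)(1-\lambda)\ge\alpha^2-\alpha\beta+\beta^2.
\end{equation}
This condition holds whenever $\lambda\le1/2$.
\item If $\lambda>\sqrt r$, then $\bigl((r+\sqrt r)/2,\sqrt r\bigr)$ is feasible for $\lambda$.
\item If $r<1/2\le\lambda$, then
\[
\frac1{\sqrt r+\sqrt{1-r}}\cdot\frac{\sqrt r}\lambda\le\Psi(r,\lambda)\le\frac{\sqrt r}\lambda.
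\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $b(u)=(1-R/u)(x-ru)$, so that $b'(u)=Rx/u^2-r$. Then
\begin{equation}\label{eq:F2}
F(s,t)=\frac{(1-r)(s-R)}{s-x}+\int_s^1\frac{r\,b(u\wedge t)}{(x-ru)^2}\dd u,
\end{equation}
and
\begin{equation}\label{eq:dF}
\partial_sF(s,t)=\frac{(1-r)(R-x)}{(s-x)^2}-\frac{r(1-R/s)}{x-rs}.
\end{equation}

\emph{Part 1.} The number $F(\lambda,\lambda)$ is $1-R/\lambda$ times the left side of \eqref{eq:CS}. So every feasible pair has $R\ge\lambda\Phi$, and $\Psi\ge\Phi$.

Consider the pair $(x,R)=(x_0,\lambda\Phi)$, for which $F(\lambda,\lambda)=1$. From \eqref{eq:x0} we obtain $R-x=(1-\Phi)(\alpha\beta-r\lambda)$, and then
\[
\partial_sF(\lambda,\lambda)=(1-\Phi)\Bigl(\frac{\alpha\beta-r\lambda}{\lambda(\alpha-\beta)^2}-\frac r{\alpha\beta}\Bigr).
\]
Since $\alpha^2\beta^2=r\lambda(1-r)(1-\lambda)$, this derivative is non-negative exactly when \eqref{eq:star} holds.

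Assume \eqref{eq:star}. Then $\alpha\beta>r\lambda$, so $x<R$. The right side of \eqref{eq:dF} decreases in $s$, and hence $F(s,\lambda)\le F(\lambda,\lambda)=1$ on $[R,\lambda]$. Multiplying \eqref{eq:star} by $r\lambda$ shows that $\alpha\beta^2\ge r\lambda(\alpha-\beta)$. Therefore
\[
Rx-r\lambda^2=\frac{\lambda}{\alpha+\beta}\bigl(2\alpha\beta^2-r\lambda(\alpha-\beta)\bigr)>0.
\]
So $b$ increases on $[R,\lambda]$, and \eqref{eq:F2} gives $F(s,t)\le F(s,\lambda)\le1$. The pair is feasible, and $\Psi=\Phi$.

Conversely, suppose that feasible pairs $(x_n,R_n)$ satisfy $R_n\to\lambda\Phi$. The constraint at $s=t=\lambda$ and the equality case of \eqref{eq:CS} force $x_n\to x_0$. In the limit, $F(s,\lambda)\le1=F(\lambda,\lambda)$ for $\lambda\Phi<s\le\lambda$. Hence $\partial_sF(\lambda,\lambda)\ge0$, which is \eqref{eq:star}.

Finally, $\lambda\le1/2$ gives $(1-r)(1-\lambda)\ge\alpha^2>\alpha^2-\beta(\alpha-\beta)$.

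\emph{Part 2.} Write $\sigma=\sqrt r$, so that $x-r=R-x=\sigma(1-\sigma)/2$. The last two terms of \eqref{eq:F} sum to at most $r(1-R)(1-s)/(x-r)=2\sigma(1-s)$. Hence
\[
F(s,t)\le1-r+2\sigma(1-x)-\Bigl(\frac{(1-r)(R-x)}{s-x}+2\sigma(s-x)\Bigr).
\]
By the inequality of arithmetic and geometric means, the bracket is at least $2\sigma\sqrt{(1-r)(1-\sigma)}\ge2\sigma(1-\sigma)$. Thus $F(s,t)\le1-r+2\sigma(\sigma-x)=1-r\sigma<1$.

\emph{Part 3.} The upper bound follows from part 2 if $\lambda>\sqrt r$, and is trivial otherwise. If $(x,R)$ is feasible for $\lambda$, then either $R\ge1/2$ or the pair is also feasible for $1/2$. In both cases $R\ge\frac12\Phi(r,\frac12)=\sqrt r/(\sqrt r+\sqrt{1-r})$.
\end{proof}

\subsection{From singular to admissible populations}

Our extremal populations are supported on curves. This subsection shows how their behaviour passes to all admissible populations nearby.

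A \emph{template} is a population $\nu$ with finite mean such that $\nu(p=1,\psi\ge z)>0$ for every $z$. In a template we let indifferent agents buy, and put
\[
\bA(\theta,\pi)=\nu\bigl(p(\theta\wedge\psi)\ge\pi\bigr),\qquad\bQ(\theta,\pi)=\nu(\psi\ge\theta\text{ or }p\psi\ge\pi).
\]
For $\theta>0$, the function $(\pi-r\theta)\bA(\theta,\pi)$ is upper semicontinuous on $[r\theta,\theta]$ and positive at $\pi=\theta$. Let $\bV(\theta)>0$ be its maximum and $\bB(\theta)$ its set of maximisers. A subscript $n$ marks quantities computed for a population $\mu_n$.

\begin{lemma}[Stability of best responses]\label{lem:br}
Let admissible populations $\mu_n$ converge to a template $\nu$. Suppose that $\theta_n\to\theta>0$, $\pi_n\in B_n(\theta_n)$ and $\pi_n\to\pi$. Then $\pi\in\bB(\theta)$ and $\limsup\cQ_n(\theta_n,\pi_n)\le\bQ(\theta,\pi)$. If $\nu(\psi=\theta)=0$, then $\cQ_n(\theta_n,\pi_n)\to\bQ(\theta,\pi)$.
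\end{lemma}

\begin{proof}
We apply the portmanteau theorem to the measures $\mu_n\otimes\delta_{(\theta_n,\pi_n)}$. For closed sets, it gives the bound on $\limsup\cQ_n$, and also
\[
\limsup V_n(\theta_n)\le(\pi-r\theta)\bA(\theta,\pi)\le\bV(\theta).
\]
Take $z_0\in\bB(\theta)$ and $r\theta<z<z_0$. For open sets, it gives
\[
\liminf V_n(\theta_n)\ge(z-r\theta)\,\nu\bigl(p(\theta\wedge\psi)>z\bigr)\ge(z-r\theta)\bA(\theta,z_0).
\]
Letting $z\uparrow z_0$, we obtain $V_n(\theta_n)\to\bV(\theta)$ and $\pi\in\bB(\theta)$. Since $\bV(\theta)>0$, it follows that $\cA_n(\theta_n,\pi_n)\to\bA(\theta,\pi)$. Finally,
\[
\cQ_n(\theta_n,\pi_n)\ge\cA_n(\theta_n,\pi_n)+\mu_n(\psi>\theta_n,\ p\theta_n<\pi_n).
\]
The lower limit of the right side is at least $\bA(\theta,\pi)+\nu(\psi>\theta,\ p\theta<\pi)$. This equals $\bQ(\theta,\pi)$ when $\nu(\psi=\theta)=0$.
\end{proof}

\begin{definition}[Strict optimum]
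Let $c\in(0,\infty]$. A pair $(\theta^\circ,q^\circ)$ of positive numbers with $\theta^\circ\le c$ is a \emph{strict optimum} of $\nu$ under the cap $c$ if:
\begin{itemize}
\item[(a)] $\theta\,\bQ(\theta,\pi)\le\theta^\circ q^\circ$ for all $0<\theta\le c$ and $\pi\in\bB(\theta)$, with strict inequality when $\theta\ne\theta^\circ$;
\item[(b)] $\inf_{\pi\in\bB(\theta)}\bQ(\theta,\pi)\to q^\circ$ as $\theta\uparrow\theta^\circ$.
\end{itemize}
\end{definition}

\begin{lemma}[Stability of equilibria]\label{lem:eq}
Let $\nu$ be a template.
\begin{enumerate}
\item Let $(\theta^\circ,q^\circ)$ be a strict optimum under the cap $c$. If $\mu_n\to\nu$ are admissible and $c_n\to c$, then the price and access in any equilibria of $\mu_n$ under the caps $c_n$ converge to $\theta^\circ$ and $q^\circ$.
\item Let $(1,q^\circ)$ be a strict optimum with no cap. Let $q$ be continuous on a compact set $I\subset(0,1)$, and let $(c,q(c))$ be a strict optimum under each cap $c\in I$. As an admissible population tends to $\nu$, we have $\cQ^*\to q^\circ$ and $\cQ^{\rm cap}_\lambda\to q(\lambda)$, uniformly over $\lambda\in I$ and over equilibria.
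\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_n,\pi_n,q_n$ be the equilibrium price, premium and access. Take $\theta\in(0,\theta^\circ)$ with $\nu(\psi=\theta)=0$. For large $n$ the producer may deviate to $\theta$. Lemma~\ref{lem:br}, applied along subsequences, gives
\[
\liminf\theta_nq_n\ge\theta\inf_{\pi\in\bB(\theta)}\bQ(\theta,\pi).
\]
By (b), $\liminf\theta_nq_n\ge\theta^\circ q^\circ>0$, so $\theta_n$ stays away from $0$. An agent with access has $\psi>r\theta_n$, so $r\theta_nq_n\le\int_{\{\psi>r\theta_n\}}\psi\dd\mu_n$. By uniform integrability, $\theta_n$ is bounded.

Along any subsequence on which $(\theta_n,\pi_n)\to(\theta,\pi)$, we have $0<\theta\le c$. Lemma~\ref{lem:br} gives $\pi\in\bB(\theta)$ and $\limsup\theta_nq_n\le\theta\,\bQ(\theta,\pi)$. Now (a) forces $\theta=\theta^\circ$ and $q_n\to q^\circ$. This proves part 1.

For part 2, by compactness it suffices to consider sequences $\mu_n\to\nu$ and $\lambda_n\to\lambda\in I$. Apply part 1 first with no cap, and then with $c_n=\lambda_n\theta_n^*\to\lambda$.
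\end{proof}

\subsection{Examples that attain the bounds}\label{sec:sharp}

\begin{definition}[Two-curve templates]
Let $r<x<y<1-\eta<1$, and put $h=(x-r)/(y-r)$ and $\gamma=y/(y-r)>1$. A \emph{two-curve template} with parameters $x,y,\eta$ is a population made of two groups.
\begin{itemize}
\item[-] The first group has $p=1$ and $\psi\ge x$. The mass $H(z)$ of its members with $\psi\ge z$ satisfies
\begin{equation}\label{eq:H}
(z-r)H(z)\le x-r\quad(x<z\le y),\qquad H(z)=h\,(y/z)^\gamma\quad(z\ge y).
\end{equation}
\item[-] The second group has $p\psi=x$ and $x<\psi\le1-\eta$. We write $G(w)$ for the mass of its members with $\psi>w$.
\end{itemize}
\end{definition}

Differentiation shows that
\begin{equation}\label{eq:pareto}
z\mapsto(z-r\theta)z^{-\gamma}\ \text{ increases strictly up to $z=y\theta$ and decreases strictly afterwards.}
\end{equation}
In particular, the inequality in \eqref{eq:H} holds for all $z>x$. For $\theta>x$, the demand for insurance is
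\begin{equation}\label{eq:demand}
\bA(\theta,z)=H(z)\quad(x<z\le\theta),\qquad\bA(\theta,x\theta/w)=1-G(w)\quad(w\ge\theta).
\end{equation}

\begin{lemma}[Full access without regulation]\label{lem:free}
In a two-curve template, $(1,1)$ is a strict optimum with no cap.
\end{lemma}

\begin{proof}
Let $1-\eta\le\theta<1$. The premium $x$ insures everybody and earns $x-r\theta$, and lower premiums earn less. For $z>x$ we have $H(z)<1$, so
\[
(z-r\theta)H(z)\le x-r+r(1-\theta)H(z)<x-r\theta.
\]
Thus $\bB(\theta)=\{x\}$ and access is $1$, which proves (b).

Condition (a) is clear for $\theta\le1$. Let $\theta>1$. A premium $z<y$ attracts a mass $a\ge h$ with $(z-r)a\le x-r$. It therefore earns at most $x-r-r(\theta-1)h=(y-r\theta)h$. By \eqref{eq:pareto}, $\bB(\theta)=\{y\theta\}$. Then $\theta\,\bQ(\theta,y\theta)=h\theta^{1-\gamma}<1$.
\end{proof}

\begin{example}[Three classes of agents]\label{ex:three}
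Let $0<m<1-h$. Give the first group an atom of mass $m$ at $\psi=x$, and let $H=h$ on $(x,y]$. Put the second group, of mass $1-h-m$, at $\psi=1-\eta$.

Let $y\le\theta<1-\eta$. By \eqref{eq:pareto} and \eqref{eq:demand}, the only candidates for a best response are $y$, $x$ and $x\theta/(1-\eta)$. They earn, respectively,
\[
(y-r\theta)h,\qquad(x-r\theta)(h+m),\qquad\theta\Bigl(\frac x{1-\eta}-r\Bigr).
\]
Hence $\bB(\theta)=\{y\}$ and $\bQ(\theta,y)=1-m$, provided that
\begin{equation}\label{eq:three}
m(x-r\theta)<h(y-x)\qquad\text{and}\qquad\frac x{1-\eta}-r<\Bigl(\frac y\theta-r\Bigr)h.
\end{equation}
Since $(y-r)h=x-r$, the second condition holds for all $\theta$ up to any given number below $1$, once $\eta$ is small.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:mandate}, part 2]
In Example~\ref{ex:three}, take $x=x_0$ and $y=\lambda$. By \eqref{eq:x0}, $h=\Phi/2$ and $h(y-x)/(x-r\lambda)=1-\Phi$. Take $m=1-\Phi-\delta$ with $0<\delta<\min(\varepsilon,1-\Phi)$, and take $\eta$ small. Then \eqref{eq:three} holds at $\theta=\lambda$. So $\bB(\lambda)=\{\lambda\}$ and $\bQ(\lambda,\lambda)=\Phi+\delta$.

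Let admissible populations tend to this template. Lemmas~\ref{lem:eq} and~\ref{lem:free} give $\theta^*\to1$ and $\cQ^*\to1$. Lemma~\ref{lem:br} then gives $\limsup\cQ^{\rm man}_\lambda\le\Phi+\delta$. The claim therefore holds for all admissible populations in a neighbourhood of the template.
\end{proof}

This example does not settle the case of a cap, because the producer can restore the low premium by pricing slightly below $\lambda$. To rule this out, we spread both groups so that the insurer prefers a high premium over a whole interval of drug prices.

\begin{lemma}[Every feasible pair is realised]\label{lem:real}
Let $(x,R)$ be feasible for $\lambda$. For every small enough $\delta>0$ there is a two-curve template in which $(c,R/c+\delta)$ is a strict optimum under each cap $c$ with $R/(1-\delta)<c\le\lambda$.
\end{lemma}

\begin{proof}
\emph{Step 1: premiums and pool sizes.} Recall that $b(u)=(1-R/u)(x-ru)$. Put $\tau=\min\{\lambda,\sqrt{Rx/r}\}>R$ and $k(u)=b(u\wedge\tau)$. Then $k'>0$ on $[R,\tau)$, and $k\ge b$ on $[R,\lambda]$. For $s\in[R,1]$, define
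\[
U(s)=1-\int_s^1\frac{r\,k(u)}{(x-ru)^2}\dd u,\qquad a(s)=U(s)-\frac{k(s)}{x-rs}.
\]
For $s\ne\tau$ we have $a'(s)=-k'(s)/(x-rs)$. So $a$ decreases strictly on $[R,\tau]$ and is constant on $[\tau,1]$.

By \eqref{eq:F2}, the constraint $F(s,\tau)\le1$ reads $U(s)\ge(1-r)(s-R)/(s-x)$. Subtracting $1-R/s$, we find
\[
a(s)\ge\frac{k(s)}{s-x}\qquad(R\le s\le\tau).
\]
In particular $a\ge a(\tau)>0$. The continuous function
\[
z(s)=x+\frac{k(s)}{a(s)}
\]
thus increases strictly on $[R,\tau]$, is constant on $[\tau,1]$, and satisfies $x<z(s)\le s$ for $s>R$. We shall arrange that at drug price $s$ the insurer charges $z(s)$ and insures a mass $a(s)$.

For $\theta\in[R,1]$ we have $(z(s)-r\theta)a(s)=k(s)+(x-r\theta)a(s)$. Its derivative in $s$ is $k'(s)\,r(\theta-s)/(x-rs)$. Therefore
\begin{equation}\label{eq:env}
\max_{R\le s\le\tau}(z(s)-r\theta)a(s)=(x-r\theta)U(\theta),\qquad\text{attained only at }s=\theta\wedge\tau.
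\end{equation}
Dividing by $\theta$, we see that $v(\theta):=(x/\theta-r)U(\theta)$ is strictly decreasing on $[R,1]$, with $v(1)=x-r$.

\emph{Step 2: the population.} Take $\delta$ so small that $s_0:=R/(1-\delta)<\tau$. Take $\eta>0$ so small that $\lambda<1-\eta$ and $x/(1-\eta)-r<v(\lambda)$. Let $y=z(\tau)$. Define $H$ on $[x,y]$ by
\[
H=a(s_0)\ \text{ on }[x,z(s_0)],\qquad H(z(s))=a(s)\quad(s_0\le s\le\tau).
\]
By \eqref{eq:env} at $\theta=1$, we have $H(y)=(x-r)/(y-r)$, and the inequality in \eqref{eq:H} holds. Extend $H$ beyond $y$ as in \eqref{eq:H}. For the second group, set
\[
G(w)=\begin{cases}
1-a(s_0),&w\le s_0,\\
R/w+\delta-a(w),&s_0\le w\le\lambda,\\
R/\lambda+\delta-a(\lambda),&\lambda\le w<1-\eta,\\
0,&w\ge1-\eta.
\end{cases}
\]
This function is continuous below $1-\eta$. It equals $1-U+\delta$ on $[s_0,\tau]$ and $R/w+\delta-a(\tau)$ on $[\tau,\lambda]$, and both are decreasing. Since $k\ge b$ on $[s_0,\lambda]$ and $U$ is increasing,
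\begin{equation}\label{eq:G}
G(w)\ge1-U(w)+\delta>0\qquad(s_0\le w<1-\eta).
\end{equation}
So $G$ is non-negative and non-increasing. The two groups have masses $a(s_0)$ and $1-a(s_0)$, and they form a two-curve template.

\emph{Step 3: the insurer's response.} Let $s_0\le\theta\le\lambda$, and consider first the premiums in $(x,\theta]$. Profit increases strictly up to $z(s_0)$. By \eqref{eq:pareto}, it decreases strictly beyond $y$. Between these points, \eqref{eq:env} applies. Hence the unique best premium above $x$ is $z(\theta)$, and it earns $\theta v(\theta)$.

A premium not exceeding $x$ has the form $x\theta/w$ with $w\ge\theta$. By \eqref{eq:demand}, it earns $\theta(x/w-r)(1-G(w))$. If $w<1-\eta$, then \eqref{eq:G} shows that this is less than $\theta v(w)\le\theta v(\theta)$. If $w\ge1-\eta$, then by the choice of $\eta$ it is less than $\theta v(\lambda)\le\theta v(\theta)$. Thus $\bB(\theta)=\{z(\theta)\}$.

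\emph{Step 4: the producer's choice.} For $s_0\le\theta\le\lambda$ we now have
\[
\theta\,\bQ(\theta,z(\theta))=\theta\bigl(a(\theta)+G(\theta)\bigr)=R+\delta\theta,
\]
which is continuous and strictly increasing. For $\theta<s_0$, every premium gives $\theta\,\bQ\le\theta<s_0=R+\delta s_0$. Conditions (a) and (b) follow for every cap $c\in(s_0,\lambda]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}, part 2]
Choose a feasible pair and a small $\delta$ with $R/\lambda+\delta<\Psi(r,\lambda)+\varepsilon$. Take the template of Lemma~\ref{lem:real}. By Lemma~\ref{lem:free} and Lemma~\ref{lem:eq} with $I=\{\lambda\}$, the claim holds for all admissible populations in a neighbourhood of it.
\end{proof}

\begin{remark}[Bounded beliefs]
Agents who are certain of falling ill are not essential. Suppose that $p\le\bar p$ throughout the population, where $r<\bar p\le1$. Dividing $p$, $\pi$ and $r$ by $\bar p$ preserves all the agents' choices and multiplies both payoffs by a constant. The exact worst cases within this class are therefore $\Phi(r/\bar p,\lambda)$ and $\Psi(r/\bar p,\lambda)$.
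\end{remark}

\subsection{Does knowing the population help?}

So far the population has been chosen after $\lambda$. The next result reverses the order, and so applies to a regulator who knows $\mu$.

\begin{theorem}[One population for many caps]\label{thm:uniform}
Let $\varepsilon>0$. Each of the following holds on a non-empty open set of admissible populations:
\begin{enumerate}
\item $\cQ^{\rm cap}_\lambda<\cQ^*$ for all $\lambda\in[r+\varepsilon,1-\varepsilon]$;
\item $\cQ^*>1-\varepsilon$, and $\cQ^{\rm cap}_\lambda<\sqrt r/\lambda+\varepsilon$ for all $\lambda\in(0,1-\varepsilon]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $2\varepsilon<1-\sqrt r$.

For part 1, use Example~\ref{ex:three} with $r<x<y<r+\varepsilon$. Take $m\in(0,1-h)$ so small that $mx<h(y-x)$ and $(r+\varepsilon)(1-m)>y$. For small $\eta$, the conditions \eqref{eq:three} hold for all $\theta\in[y,1-\varepsilon]$, so access at these prices is $1-m$. Prices below $y$ give $\theta\,\bQ<y$. Hence $(c,1-m)$ is a strict optimum under each cap $c\in[r+\varepsilon,1-\varepsilon]$. Apply Lemmas~\ref{lem:eq} and~\ref{lem:free}.

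For part 2, Proposition~\ref{prop:eval} supplies a pair with $R=\sqrt r$ that is feasible for $1-\varepsilon$. Apply Lemma~\ref{lem:real} with $\delta<\varepsilon$, and then Lemmas~\ref{lem:eq} and~\ref{lem:free} with $I=[\sqrt r/(1-\varepsilon),1-\varepsilon]$. For smaller $\lambda$, the claimed bound exceeds $1$.
\end{proof}

\subsection{When is price regulation safe?}

In the templates above, $p$ and $\psi$ are dependent. The numerical section of \cite{CJL} takes them to be independent, so we now turn to that case.

\begin{theorem}[Independent beliefs and reservation prices]\label{thm:indep}
\leavevmode
\begin{enumerate}
\item Let $\mu=\mu_p\otimes\mu_\psi$ be admissible, and suppose that $\log p$ has a log-concave density. Then $\cQ(\theta',\pi')\ge\cQ(\theta,\pi)$ whenever $0<\theta'<\theta$, $\pi'\in B(\theta')$ and $\pi\in B(\theta)$. In particular, neither instrument reduces access, for any $\lambda\in(0,1)$.
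\item For every $\varepsilon\in(0,1/2)$ there is an open set of admissible populations, containing product measures with smooth positive densities, on which
\[
\cQ^{\rm cap}_\lambda<\frac{2\sqrt r}\lambda\,\cQ^*\qquad\text{for all }\lambda\in[\varepsilon,1-\varepsilon].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Normalise $\theta=1$, write $(s,x,y)=(\theta',\pi,\pi')$, and suppose that access falls. By Lemma~\ref{lem:reveal}, $r<x<y<s$ and $\cA(s,y)>0$. So all four demands below are positive, and optimality of $x$ and $y$ gives
\begin{equation}\label{eq:ratio}
\frac{\cA(1,y)}{\cA(1,x)}\le\frac{x-r}{y-r}<\frac{x-rs}{y-rs}\le\frac{\cA(s,y)}{\cA(s,x)}.
\end{equation}
Let $g$ be the density of $\log p$, and let $D(w)=\mu(\psi>w)$. The substitution $w=z/p$ gives
\[
\cA(u,z)=\int_0^uD(w)\,g\bigl(\log(z/w)\bigr)\frac{\dd w}w.
\]
For $w<w'$, log-concavity yields
\[
g\bigl(\log(y/w')\bigr)\,g\bigl(\log(x/w)\bigr)\ge g\bigl(\log(y/w)\bigr)\,g\bigl(\log(x/w')\bigr),
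\]
because the arguments on the left lie between those on the right and have the same sum. Multiply by $D(w)D(w')/(ww')$ and integrate over $0<w<s<w'<1$. The result simplifies to $\cA(1,y)\cA(s,x)\ge\cA(s,y)\cA(1,x)$, which contradicts \eqref{eq:ratio}.

\emph{Part 2.} Let $\sigma=\sqrt r$, $0<\delta<r$ and $\kappa=1+\delta$. Consider the product template in which $p=1$ with probability $1/(1+\kappa)$, $p=\sigma$ otherwise, and
\[
\nu(\psi\ge z)=D(z)=\frac{E(z)}z,\qquad E(z)=\min\{z,\ \sigma z^{\delta^2},\ \sigma z^{-\delta}\}.
\]
Up to the factor $1/(1+\kappa)$, a premium $z\in[r\theta,\theta]$ earns
\[
(z-r\theta)\bigl(D(z)+\kappa D(z/\sigma)\mathbf 1_{z\le\sigma\theta}\bigr).
\]
The function $z^{1+\delta}D(z)$ is non-decreasing. Since $\delta<r$, the function $(z-r\theta)z^{-1-\delta}$ is strictly increasing on $[r\theta,\theta]$. So the only candidates for a best response are $\sigma\theta$ and $\theta$. The profit of the first minus that of the second is
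\[
(1-\sigma)E(\theta)\bigl(J(\theta)-1+\delta\sigma\bigr),\qquad\text{where }J(\theta)=\frac{E(\sigma\theta)}{E(\theta)}.
\]
The function $J$ is continuous. It is non-decreasing because $\log E$ is concave in $\log z$. As $\delta\to0$, we have $J(1)=\sigma^{\delta^2}=1-O(\delta^2)$ and $J(1-\varepsilon)\to\max\{\sigma,1-\varepsilon\}<1$. For small $\delta$, it follows that $\bB(\theta)=\{\sigma\theta\}$ near $\theta=1$, and that $\bB(\theta)=\{\theta\}$ for $\theta\le1-\varepsilon$.

At every price and every best response, $\theta\,\bQ$ is at most
\[
M(\theta):=\theta\,\bQ(\theta,\sigma\theta)=\frac{E(\sigma\theta)/\sigma+\kappa E(\theta)}{1+\kappa}.
\]
This function increases strictly on $(0,1]$ and decreases strictly on $[1/\sigma,\infty)$. In between,
\[
(1+\kappa)\,\theta M'(\theta)=\delta^2(\sigma\theta)^{\delta^2}-\delta\kappa\sigma\theta^{-\delta}\le\delta^2-\delta r<0.
\]
So $(1,M(1))$ is a strict optimum with no cap. As $\delta\to0$, $M(1)\to(1+\sigma)/2$, and we fix $\delta$ small enough that also $M(1)>1/2$.

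For $\theta\le1-\varepsilon$, the function $\theta\,\bQ(\theta,\theta)=E(\theta)$ is continuous and strictly increasing. So $(c,D(c))$ is a strict optimum under each cap $c\le1-\varepsilon$. Moreover $D(c)\le\sigma/c<2\sigma M(1)/c$. Lemma~\ref{lem:eq} with $I=[\varepsilon,1-\varepsilon]$ gives the claim in a neighbourhood of $\nu$. Approximating the two marginals separately produces the required product measures.
\end{proof}

\begin{remark}[Beta beliefs]
If $p\sim\mathrm{Beta}(s_1,s_2)$, the density of $\log p$ is proportional to $e^{s_1u}(1-e^u)^{s_2-1}$ on $u<0$. It is log-concave when $s_2\ge1$. Part 1 therefore covers all the populations in \cite[Section~4]{CJL}.
\end{remark}

\section{Numerical values}

Table~\ref{tab} evaluates the guarantees for price cuts of $50\%$ and $10\%$. The first row uses the incidence chosen in the simulations of \cite{CJL}. The last column gives the bounds of Proposition~\ref{prop:eval}, rounded outwards.

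\begin{table}[h]
\centering
\begin{tabular}{c|c|cc}
\toprule
&$\lambda=0.5$&\multicolumn{2}{c}{$\lambda=0.9$}\\
$r$&mandate or cap&mandate&cap\\
\midrule
$0.3$&$0.791$&$0.358$&$[0.43,\,0.61]$\\
$0.1$&$0.500$&$0.200$&$[0.27,\,0.36]$\\
$0.01$&$0.183$&$0.065$&$[0.10,\,0.12]$\\
\bottomrule
\end{tabular}
\caption{Worst-case ratio of regulated to unregulated access.}\label{tab}
\end{table}

The milder cut has the worse guarantee. It can be enough to trigger a jump in the premium while leaving the drug too expensive for most agents to buy directly. For this cut, a cap has a better guarantee than a mandate, because the producer also loses from a collapse in access and is free to lower its price.

\section{Conclusions and Perspectives}

In the producer--insurer game, regulating the drug price alone protects access in every admissible population only if the price is cut to at most $r$ times its equilibrium level. For any milder cut, $\Phi$ and $\Psi$ are the best possible guarantees. Smoothness and full support do not improve them. Independence does not change their order $\sqrt r$ for caps at fixed $\lambda$.

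The whole loss comes from a rise in the premium. Since $\cQ$ is non-increasing in both of its arguments, a price cut cannot reduce access if the insurer must keep offering coverage at no more than the old premium. Without such a rule, a guarantee of no loss needs information about the population, such as the condition on beliefs in Theorem~\ref{thm:indep}.

These are worst-case statements within one model, and we make no claim about how close real populations come to them. We have not determined the exact guarantee for caps among independent populations, nor what happens when the insurer can use co-payments.

\end{document}
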